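\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,natbib,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\epsg}{\epsilon_g}
\newcommand{\epsH}{\epsilon_H}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of Second-Order Guarantees for\\ Differentially Private Nonconvex ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the sample complexity bound stated by Gao and Wright for privately finding an approximate second-order solution of nonconvex ERM. It rests on one descent estimate and one scalar Gaussian recursion. Their algorithm does not attain the stated $\sqrt d$ dependence on the dimension, so we modify it: we repeat its gradient step on the local quadratic model and drop its negative curvature step.
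\end{abstract}

\section{Introduction}
A model trained on sensitive records should reveal little about any one of them, and differential privacy (DP) makes this requirement precise. This paper concerns the number of records that a private algorithm needs in order to avoid the saddle points of a nonconvex training objective.

The objective comes from empirical risk minimization (ERM). For a dataset $D=\{x_1,\dots,x_n\}$ and a smooth loss $l$, the problem is
\[
\min_{w\in\R^d} f(w):=\frac1n\sum_{i=1}^n l(w,x_i).
\]
\begin{definition}[$(\epsg,\epsH)$-2S]
A point $w$ is an approximate second-order solution with tolerances $\epsg,\epsH>0$, or an $(\epsg,\epsH)$-2S, if $\|\nabla f(w)\|\le\epsg$ and $\lmin(\nabla^2f(w))\ge-\epsH$.
\end{definition}

The main result of \citet[Theorems 3.1 and 3.6]{GW} states that a $\rho$-$z$CDP algorithm finds such a point with high probability, up to constant factors in the tolerances, from
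\begin{equation}\label{eq:target}
\sqrt{d/\rho}\;\tilde O\!\left(\max\left(\epsg^{-2},\,\epsg^{-1}\epsH^{-2},\,\epsH^{-7/2}\right)\right)
\end{equation}
samples. For the usual tolerances $(\alpha,\sqrt{M\alpha})$, with $M$ the Lipschitz constant of the Hessian, this is $\sqrt{d/\rho}\,\tilde O(\alpha^{-2})$. Their algorithm chooses between a gradient step and a step along an eigenvector of a noisy Hessian. Each step has its own descent analysis, and the Hessian noise is controlled by a norm bound for Wigner matrices. That proof drops a factor $\sqrt d$ when it substitutes the sensitivity of the Hessian. In fact their algorithm needs $n=\Omega(d)$ just to pass its stopping test (Appendix~\ref{sec:original}), so a proof of~\eqref{eq:target} has to change the algorithm.

Earlier private methods for this problem are DP-GD \citep{WCX} and the trust-region method DP-TR \citep{WX}, which also perturbs the whole Hessian. More recently, \citet{ADFY} obtained the rate $\sqrt d\,\alpha^{-2}$ for noisy SGD. They adapt the saddle-escape analysis of \citet{JNGKJ}, which couples two nonlinear trajectories, and then select a good iterate privately. \citet{Tao} replace the selection by a test on the distance traveled; they keep the coupling and repeat each escape attempt. With variance reduction, the sharper rate $\sqrt d\,\alpha^{-3/2}$ is reported by \citet{GLOT} and \citet{Xu}; see \citet{LT} and \citet{Tao} for corrections to the escape analysis of the former. Our goal is a simple proof of~\eqref{eq:target}, and we do not pursue that rate.

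The proof has the following features.
\begin{itemize}
\item There is one kind of step and one descent estimate. We do not separate large gradients from negative curvature, and no eigenvector is computed or perturbed.
\item The probabilistic part of the convergence analysis uses only Markov's inequality and the maximum of a one-dimensional Gaussian density. It needs no random matrix theory, coupling, repetition, or private selection.
\item We obtain~\eqref{eq:target} under the assumptions of \citet{GW}, for independent tolerances and any prescribed failure probability. The bound comes out slightly stronger, as $\sqrt{d/\rho}\,\tilde O(\max(\epsg^{-7/4},\epsH^{-7/2}))$.
\end{itemize}

The ingredients have clear precedents. The closest is \citet{FLZ}, from whom we take the rule of restarting on leaving a ball and otherwise returning the average iterate. That movement forces descent is the ``improve or localize'' principle of \citet{JNJ}. Randomly perturbed iterations on a local model are used by \citet{CD}, \citet{TSJRJ}, and \citet{DJSB}. Adding noise to matrix-vector products, instead of to the matrix, is the idea of the private power method \citep{HP}. The private gradient methods cited above already use privacy noise to escape saddles. Our contribution is to combine these ideas so that each iteration is both an inexact gradient method on $f$ and an exactly linear Gaussian recursion.

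Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:alg} presents the algorithm, with the whole proof in Section~\ref{sec:proof} and a comparison of constants in Section~\ref{sec:const}. Appendix~\ref{sec:original} examines the original algorithm and is not used in the proof.

\section{Preliminaries}\label{sec:prelim}
Privacy is measured by zero-concentrated differential privacy ($z$CDP). Appendix~\ref{sec:dp} recalls the definition and the standard facts that we use. Norms are Euclidean for vectors and spectral for matrices. The following assumption is that of \citet{GW}.

\begin{assumption}\label{as:main}
For every $x$, the function $l(\cdot,x)$ has a $G$-Lipschitz gradient and an $M$-Lipschitz Hessian on $\R^d$. Moreover, for all $w$ and $x$,
\[
0\le l(w,x)\le B,\qquad \|\nabla_w l(w,x)\|\le B_g,\qquad \|\nabla_w^2 l(w,x)\|\le B_H .
\]
\end{assumption}
The average $f$ inherits both Lipschitz constants, so $\|\nabla^2 f\|\le G$, and Taylor's theorem gives
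\begin{gather}
f(w+p)\le f(w)+\nabla f(w)^Tp+\tfrac G2\|p\|^2,\label{eq:smooth}\\
\|\nabla f(w+s)-\nabla f(w)-\nabla^2f(w)s\|\le\tfrac M2\|s\|^2.\label{eq:linear}
\end{gather}
We fix, independently of the data, a starting point $w_0$ and a positive number $F\ge f(w_0)-\inf f$. The choice $F=B$ is always valid. As in~\eqref{eq:target}, $\tilde O$ hides logarithms and the constants of this section, and asymptotic statements refer to tolerances in $(0,1]$.

\section{The Algorithm and its Properties}\label{sec:alg}
Write $g_k:=\nabla f(w_k)$ and $H_k:=\nabla^2f(w_k)$. Iteration $k$ of Algorithm~\ref{alg:main} takes up to $K$ noisy gradient steps on the quadratic model of $f$ at $w_k$:
\begin{equation}\label{eq:rec}
\tilde g_k=g_k+\xi_k,\qquad s_0=0,\qquad s_{j+1}=s_j-\frac1G\left(\tilde g_k+H_ks_j+\xi_{k,j}\right).
\end{equation}
All noise vectors $\xi_k$ and $\xi_{k,j}$ are independent $\N(0,\sigma^2I_d)$, and we regard them as drawn in advance. If some $s_j$ leaves the ball of radius $r$, we say that the iteration \emph{exits}, and we rebuild the model at the point reached. Otherwise the iteration \emph{returns} its average iterate.

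Given a positive integer $K$ and a failure probability $\zeta\in(0,1)$, we set
\begin{equation}\label{eq:par}
r=\frac{G}{4MK},\qquad T=\left\lceil\frac{F}{Mr^3}\right\rceil,\qquad L=\log_2\frac{128\,dKT}{\zeta},\qquad \sigma_*=\frac{Mr^2}{8\sqrt{d+L}} .
\end{equation}

\begin{algorithm}[!htb]
\caption{DP short steps on a quadratic model}\label{alg:main}
\begin{algorithmic}
\State \textbf{Given:} $w_0$, parameters $K,r,T$, noise level $\sigma$
\For{$k=0,1,\dots,T-1$}
  \State $\tilde g_k\gets g_k+\xi_k$ and $s_0\gets0$
  \For{$j=0,1,\dots,K-1$}
    \State $s_{j+1}\gets s_j-(\tilde g_k+H_ks_j+\xi_{k,j})/G$
    \If{$\|s_{j+1}\|>r$}
      \State $w_{k+1}\gets w_k+s_{j+1}$ and go to the next $k$ \Comment{Iteration $k$ exits}
    \EndIf
  \EndFor
  \State \textbf{return} $w_k+\bar s$, where $\bar s=\frac1K\sum_{j=0}^{K-1}s_j$ \Comment{Iteration $k$ returns}
\EndFor
\State Report failure
\end{algorithmic}
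\end{algorithm}

\subsection{Privacy and Sample Complexity}\label{sec:proof}
We begin with the privacy cost of a given noise level.

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:main} is $\bar\rho$-$z$CDP with $\bar\rho=2T(B_g^2+KB_H^2r^2)/(n\sigma)^2$.
\end{theorem}
\begin{proof}
The data enter only through the releases $g_k+\xi_k$ and $H_ks_j+\xi_{k,j}$, where $w_k$ and $s_j$ are functions of earlier releases and $\|s_j\|\le r$. The sensitivities are therefore at most $2B_g/n$ and $2B_Hr/n$. Replace each skipped query by the zero query, so that there are $T$ releases of the first kind and $TK$ of the second, and apply Proposition~\ref{prop:dp}.
\end{proof}

Next, we show that an iteration with small noise either lowers $f$ or finds a small gradient.

\begin{lemma}\label{lem:dec}
Suppose that every noise vector of iteration $k$ has norm at most $Mr^2/4$. If the iteration exits, then $f(w_{k+1})<f(w_k)-Mr^3$. If it returns, then $\|\nabla f(w_k+\bar s)\|\le5Mr^2$.
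\end{lemma}
\begin{proof}
By~\eqref{eq:linear} and the bound on $\xi_k$,
\begin{equation}\label{eq:key}
\|\nabla f(w_k+s)-(\tilde g_k+H_ks+\xi)\|\le Mr^2\qquad\text{whenever }\|s\|\le r,\ \|\xi\|\le Mr^2/4 .
\end{equation}
Suppose the iteration exits. Every step $p_j=s_{j+1}-s_j$, including the last, starts in the ball, so~\eqref{eq:key} gives $\|\nabla f(w_k+s_j)+Gp_j\|\le Mr^2$. There are at most $K$ steps, and their total length $P$ exceeds $r$. By~\eqref{eq:smooth}, the Cauchy--Schwarz inequality, and $G/K=4Mr$,
\[
f(w_{k+1})-f(w_k)\le\sum_j\left(Mr^2\|p_j\|-\frac G2\|p_j\|^2\right)\le Mr^2P-\frac{GP^2}{2K}=-MrP(2P-r)<-Mr^3 .
\]
Suppose it returns. Averaging~\eqref{eq:rec} over $j$ gives $\tilde g_k+H_k\bar s+\bar\xi=-Gs_K/K$, where $\bar\xi$ is the mean of the $\xi_{k,j}$. The right side has norm at most $Gr/K=4Mr^2$. Now apply~\eqref{eq:key} to $\bar s$ and $\bar\xi$.
\end{proof}

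Negative curvature amplifies the privacy noise, which makes a return unlikely.

\begin{lemma}\label{lem:esc}
Let $\sigma=\sigma_*$. Conditional on reaching a point $w_k$ with $\lmin(H_k)\le-8LMr$, iteration $k$ returns with probability at most $\zeta/(2T)$.
\end{lemma}
\begin{proof}
Let $v$ be a unit eigenvector for $\lambda=\lmin(H_k)$, and put $a=1+|\lambda|/G\le2$. Since $1+t\ge2^t$ on $[0,1]$ and $|\lambda|/G\ge2L/K$, we have $a^K\ge4^L$. Continue~\eqref{eq:rec} for all $K$ steps, ignoring any exit. Then
\[
v^Ts_{j+1}=a\,v^Ts_j-v^T(\tilde g_k+\xi_{k,j})/G .
\]
Given $w_k$ and $\tilde g_k$, the scalar $v^Ts_K$ is therefore Gaussian. The contribution of $\xi_{k,0}$ alone shows that its standard deviation $\nu$ is at least $a^{K-1}\sigma_*/G\ge4^L\sigma_*/(2G)$. A return requires $|v^Ts_K|\le r$. The density of $v^Ts_K$ is below $1/(2\nu)$, and $\sqrt{d+L}\le d\,2^L$, so this event has probability at most
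\[
\frac r\nu\le\frac{2Gr}{4^L\sigma_*}=\frac{64K\sqrt{d+L}}{4^L}\le\frac{64Kd}{2^L}=\frac{\zeta}{2T}.\qedhere
\]
\end{proof}

These two lemmas give the main result.

\begin{theorem}[Sample complexity]\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $\epsg,\epsH,\rho>0$ and $\zeta\in(0,1)$. Take the least $K$ for which the parameters~\eqref{eq:par} satisfy $5Mr^2\le\epsg$ and $9LMr\le\epsH$. Set
\begin{equation}\label{eq:nmin}
n_{\min}:=\frac{8}{Mr^2}\sqrt{\frac{2T(d+L)(B_g^2+KB_H^2r^2)}{\rho}},\qquad \sigma:=\sigma_*\max\left(1,\frac{n_{\min}}n\right).
\end{equation}
Then Algorithm~\ref{alg:main} is $\rho$-$z$CDP for every $n$. If $n\ge n_{\min}$, it returns an $(\epsg,\epsH)$-2S with probability at least $1-\zeta$. Furthermore,
\begin{equation}\label{eq:rate}
n_{\min}=\sqrt{d/\rho}\;\tilde O\!\left(\max\left(\epsg^{-7/4},\epsH^{-7/2}\right)\right),
\end{equation}
which implies the bound~\eqref{eq:target}.
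\end{theorem}
\begin{proof}
Privacy follows from Theorem~\ref{thm:priv}, because $n\sigma\ge n_{\min}\sigma_*$.

Let $n\ge n_{\min}$, so that $\sigma=\sigma_*$. For $z\sim\N(0,I_d)$ we have $\mathbb E\,e^{\|z\|^2/4}=2^{d/2}$, and Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr\left(\|z\|>2\sqrt{d+t}\right)\le e^{-t}\qquad(t\ge0).
\end{equation}
Hence all $T(K+1)$ noise vectors have norm at most $Mr^2/4$, except with probability $T(K+1)e^{-L}\le\zeta/2$. By Lemma~\ref{lem:esc} and a union bound, except with probability $\zeta/2$, no iteration with $\lmin(H_k)\le-8LMr$ returns.

Suppose neither exception occurs. By Lemma~\ref{lem:dec}, $T$ exits would lower $f$ by more than $F$, which is impossible. So some iteration $k$ returns a point $w=w_k+\bar s$. Since $\|\bar s\|\le r$, this point satisfies
\[
\|\nabla f(w)\|\le5Mr^2\le\epsg,\qquad \lmin(\nabla^2f(w))\ge\lmin(H_k)-Mr\ge-9LMr\ge-\epsH .
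\]

Finally, $r=\Theta(1/K)$, $T=O(K^3)$, and $L=O(\log(2dK/\zeta))$. Thus the required $K$ exists and is $\tilde O(\max(\epsg^{-1/2},\epsH^{-1}))$. As $Kr^2=O(1)$, we get $n_{\min}=O(K^{7/2}\sqrt{(d+L)/\rho})$, which is~\eqref{eq:rate}.
\end{proof}

For an $(\alpha,\sqrt{M\alpha})$-2S, the algorithm thus needs $\sqrt{d/\rho}\,\tilde O(\alpha^{-7/4})$ samples. It evaluates at most $T=\tilde O(\alpha^{-3/2})$ gradients and $TK=\tilde O(\alpha^{-2})$ Hessian-vector products.

\subsection{Discussion: Dependence on the Problem Constants}\label{sec:const}
Our threshold carries more logarithmic factors than the explicit one printed by \citet{GW}, recalled in~\eqref{eq:printed} below. We check that it is no worse in the problem constants. In this subsection $\tilde O$ hides only logarithms and absolute constants.

For a unit vector $v$, applying~\eqref{eq:linear} to $l(\cdot,x)$ with $s=\pm tv$ gives $2t\|\nabla_w^2l(w,x)v\|\le2B_g+Mt^2$. Optimizing $t$ yields the classical Landau--Kolmogorov bound $\|\nabla_w^2l\|\le\sqrt{2MB_g}$. After lowering $G$ and $B_H$ if necessary, we may therefore assume $G=B_H\le\sqrt{2MB_g}$, and then $KB_H^2r^2\le B_g^2/4$. Assume also $\epsH\le G$, since otherwise the curvature condition is vacuous. With $\alpha=\min(\epsg,\epsH^2/M)$, we have $K=\tilde O(G/\sqrt{M\alpha})$ and $\sqrt M\alpha^{-3/2}\le\max(G\epsg^{-2},M^2\epsH^{-3})$. Therefore
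\[
n_{\min}=\tilde O\!\left(\frac{\sqrt d\,B_g\sqrt{T/\rho}}{\min(\epsg,\epsH^2/M)}\right),\qquad
T=\tilde O\!\left(\left\lceil F\max\left(\frac{G}{\epsg^2},\frac{M^2}{\epsH^3}\right)\right\rceil\right).
\]
This is the first entry of~\eqref{eq:printed}, with $F$ in the role of their private estimate of the initial gap.

Such an estimate can be used here too. Given a public lower bound $\underline f$ on $f$, take $F=f(w_0)-\underline f+z+(B/n)\sqrt{\log(1/\zeta)/\rho}$ with $z\sim\N(0,B^2/(2\rho n^2))$, and report failure if $F\le0$. This release is $\rho$-$z$CDP and gives a valid $F$ with probability at least $1-\zeta$, so it only doubles $\rho$ and $\zeta$.

\section{Conclusion}
The sample complexity bound of Gao and Wright follows from three observations about noisy gradient descent on a quadratic model. Leaving a small ball lowers the objective, staying inside it makes the gradient at the average iterate small, and staying inside it is unlikely under negative curvature. We have not considered the line search and mini-batch variants of their method.

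\appendix
\section{Background on Differential Privacy}\label{sec:dp}
Two datasets are neighbors if one is obtained from the other by replacing a single record. An algorithm is $\rho$-$z$CDP if, for all neighbors and all $\beta>1$, the R\'enyi divergence of order $\beta$ between its two output distributions is at most $\rho\beta$. The sensitivity of a vector query $h$ is the supremum of $\|h(D)-h(D')\|$ over neighbors.

\begin{proposition}[\citealp{BS}]\label{prop:dp}
If $h$ has sensitivity at most $\Delta$, then releasing $h(D)+\N(0,\sigma^2I)$ is $\Delta^2/(2\sigma^2)$-$z$CDP. Suppose that the $i$th of finitely many releases is $\rho_i$-$z$CDP for every value of the earlier releases. Then any function of all the releases is $(\sum_i\rho_i)$-$z$CDP.
\end{proposition}

\section{Dimension Dependence of the Original Algorithm}\label{sec:original}
This appendix explains why the algorithm had to change, and records what is true of the original one.

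The short step algorithm of \citet{GW} has positive constants $c_1<1/2$, $c+c_2<1/3$, and $c_f<1$. At $w_k$ it forms $\tilde g$ by adding $\N(0,(2B_g\sigma_g/n)^2I_d)$ noise to $g_k$. If $\|\tilde g\|>\epsg$, it steps by $-\tilde g/G$. Otherwise it draws a symmetric matrix $E$ whose upper triangular entries are independent $\N(0,\tau^2)$, where
\[
\tau=2\sqrt d\,B_H\sigma_H/n .
\]
It computes the least eigenvalue $\tilde\lambda$ of $H_k+E$ and a unit eigenvector $\tilde p$ with $\tilde p^T\tilde g\le0$. If $\tilde\lambda\ge-\epsH$ it returns $w_k$, and otherwise it steps by $2|\tilde\lambda|\tilde p/M$. Its iteration limit is
\[
T=\left\lceil\frac{f(w_0)+|z|-\underline f}{\delta}\right\rceil,\qquad
\delta=\min\left(\frac{1-2c_1}{2G}\epsg^2,\ 2\left(\frac13-c-c_2\right)\frac{\epsH^3}{M^2}\right).
\]
For a budget $\rho$, it takes $z\sim\N(0,B^2/(2c_f\rho n^2))$ and $\sigma_g^2=\sigma_H^2=T/((1-c_f)\rho)$. Their Theorem~3.6 asserts that it outputs a $((1+c_1)\epsg,(1+c)\epsH)$-2S whenever
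\begin{equation}\label{eq:printed}
n\ge\max\left(\frac{\sqrt{2d}\,B_g\sigma_g\log(T/\zeta)}{\min(c_1\epsg,c_2\epsH^2/M)},\ \frac{C\sqrt d\,B_H\sigma_H\log(T/\zeta)}{c\,\epsH}\right),
\end{equation}
with probability at least $\{(1-\zeta/T)(1-Ce^{-C_1Cd})\}^T$, where $C$ and $C_1$ are universal constants. The next result, with $n=\lceil d^{3/4}\rceil$, contradicts this assertion.

\begin{proposition}
Fix $\rho$, the tolerances, and all constants, with $\underline f=0$. If $d\to\infty$ and $n=o(d)$, then the probability that this algorithm returns a point tends to zero, for all losses and datasets satisfying Assumption~\ref{as:main}.
\end{proposition}
\begin{proof}
Let $b=Ee_1-E_{11}e_1$ and $\hat b=b/\|b\|$. The unit vector $u=(e_1-\hat b)/\sqrt2$ satisfies
\[
u^TEu=\tfrac12\left(E_{11}+\hat b^TE\hat b\right)-\|b\| .
\]
Given $b$, the first term is a centered Gaussian of variance at most $\tau^2$. Also $\|b\|/(\tau\sqrt d)\to1$ in probability. Hence $\tilde\lambda\le G-\tau\sqrt d/2$ with probability $1-o(1)$, uniformly in $w_k$ and $T$. Since $\tau\sqrt d\ge2dB_H/(n\sqrt\rho)\to\infty$, each stopping test succeeds with probability $o(1)$. The number of tests is at most $\lceil(B+|z|)/\delta\rceil$, which is bounded in probability, so a union bound finishes the proof.
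\end{proof}

Restoring the missing $\sqrt d$ in the second entry of~\eqref{eq:printed} gives a true statement. The argument below is essentially that of Gao and Wright, included for completeness.

\begin{proposition}
Condition on $T$, let $\sigma_g,\sigma_H>0$ be arbitrary, and put $t=\log(3T/\zeta)$. The algorithm of this appendix returns a $((1+c_1)\epsg,(1+c)\epsH)$-2S with probability at least $1-\zeta$, provided that
\[
n\ge\max\left(\frac{4B_g\sigma_g\sqrt{d+t}}{\min(c_1\epsg,c_2\epsH^2/M)},\ \frac{8B_H\sigma_H\sqrt{d(3d+t)}}{c\,\epsH}\right).
\]
\end{proposition}
\begin{proof}
There is a set of at most $9^d$ unit vectors $u$ over which $\|E\|\le2\max_u|u^TEu|$ for every symmetric $E$ \citep[Section~4.4]{V}. Each $u^TEu$ is a centered Gaussian of variance at most $2\tau^2$, so $\|E\|\le4\tau\sqrt{3d+t}$ except with probability $2e^{-t}$. Together with~\eqref{eq:tail}, this shows that with probability at least $1-\zeta$ every iteration has
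\[
\|\tilde g-g_k\|\le\min(c_1\epsg,c_2\epsH^2/M),\qquad \|E\|\le c\,\epsH .
\]
On this event, by~\eqref{eq:smooth}, a gradient step changes $f$ by at most $(c_1-\frac12)\|\tilde g\|^2/G<-\delta$. By the Taylor bound $f(w_k+p)-f(w_k)\le g_k^Tp+\frac12p^TH_kp+\frac M6\|p\|^3$, an eigenvector step changes $f$ by at most $(2c_2-2(1-c)+\frac43)|\tilde\lambda|^3/M^2<-\delta$. So $T$ steps are impossible, and the algorithm returns. At that point $\|\tilde g\|\le\epsg$ and $\tilde\lambda\ge-\epsH$, and the noise bounds give the claim.
\end{proof}

\end{document}
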